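# How Good Can a Greedy Policy Be? Table Size and Policy Value in Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins defined action values for POMDPs under which the greedy reactive policies are exactly the locally optimal ones. We ask how much more any definition could deliver. We allow any table whose entries are expectations of single-episode statistics, and any rule for declaring a policy greedy, provided that every POMDP has a greedy policy.

Consider episodes with $H$ steps, $A$ actions, nonnegative returns, and $n$ observations that reveal the time step. Fix $A$, $H$ and $t<H$, and allow tables with between a large constant times $n^t$ and $o((n/\log n)^{t+1})$ entries. As $n$ grows, the best fraction of the optimal reactive value that greedy policies can be guaranteed tends to exactly $1/(A^Hp_t)$. Here $p_t$ is the largest atom of a $t$-wise uniform distribution on strings of $H$ actions. Thus the limit is $A^{1-H}$ for tables of the usual order of size, and beating $1/A$ by a constant takes nearly $n^H$ entries. A Monte Carlo algorithm attains the bound with probability one, up to any additive tolerance. If the time step is hidden, the limit for $t=1$ is unchanged, and the other guarantees fall by a factor of at most $H+1$.

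## Introduction

In a Markov decision process, a policy that is greedy with respect to its own action values is optimal. Partial observability breaks this link. The usual action values can point away from good reactive policies, and algorithms based on them can oscillate (Gordon 1996; Pendrith & McGarity 1998). Smooth action selection restores the existence of fixed points (Perkins & Pendrith 2002), but gives no assurance about their quality.

Perkins (2002) responded by changing the definition of action value. Under his definition, greedy means locally optimal, and his algorithm MCESP performs a sound local search. In his experiments, however, every version of MCESP sometimes settled on a policy of minimal value. Could another definition keep the soundness and exclude such policies?

Optimal reactive policies are hard to approximate computationally (Lusena, Goldsmith, & Mundhenk 2001), but this does not answer the question. It says nothing about the role of table size, or about definitions that use unlimited computation. We give an unconditional answer, which is asymptotically exact when the agent can see the time step. The best guarantee is a staircase function of the exponent of the table size, and each step is determined by a small linear program. A primal solution gives a POMDP that defeats every definition. A dual solution gives a definition that meets the bound.

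The lower bound covers MCESP with any Monte Carlo action values. It also covers the fixed points of Q-Learning, Sarsa($\lambda$) and policy-gradient rules whose updates are applied at the end of each episode. It concerns what a fixed point can certify, and does not say which fixed point a typical run reaches. Nor is it a memory bound for arbitrary randomized learners, which can store random trajectories and search over policies exhaustively (Kearns, Mansour, & Ng 2000).

The closest lower bound we know is that of Plevrakis, Ragavan, and Weinberg (2024). They show that deterministic algorithms need $\Omega(n)$ cut queries to beat ratio $1/2$ for Max-Cut by a constant, by perturbing a symmetric instance without changing any query answer. We follow the same plan. Related dimension arguments appear in work on surrogate losses and estimating equations (Ramaswamy & Agarwal 2016; Frongillo & Kash 2021). Hiding a solution with a $t$-wise uniform distribution is a standard idea in constraint satisfaction (Austrin & Mossel 2009; Feldman, Perkins, & Vempala 2015), as is the use of dual polynomials as certificates (Allen, O'Donnell, & Witmer 2015). Our contribution is to match almost $n^{t+1}$ arbitrary expectations exactly, and to show that the resulting constant is attained.

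## Problem Formulation

Fix $A,H\ge2$. The actions are the elements of $\mathbb Z_A$. The non-terminal observations form a set $O$ of size $n=mH$, divided into disjoint layers $O_1,\dots,O_H$ of size $m$. We consider finite POMDPs in which every episode $\tau$ ends after at most $H$ actions and has return $R(\tau)\in[0,1]$. A POMDP is *clocked* if every episode has exactly $H$ actions and the $h$-th is taken at an observation in $O_h$. This is the usual finite-horizon setting, in which policies may depend on the time step.

Unless stated otherwise, a policy is a map $\pi:O\to\mathbb Z_A$. Its expected return is $V^\pi$, and $V^*=\max_\pi V^\pi$.

A distribution $\nu$ on $\mathbb Z_A^H$ is *$t$-wise uniform* if any $t$ of its coordinates are independent and uniform. Define
$$p_t=\max\{\nu(0):\nu\text{ is }t\text{-wise uniform}\},\qquad \rho_t=\frac1{A^Hp_t}.$$
Translation preserves $t$-wise uniformity, so no atom of such a distribution exceeds $p_t$.

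Clearly $p_t\le A^{-t}$. The uniform distributions on constant strings and on strings with sum zero give equality for $t=1$ and $t=H-1$. Hence
$$\rho_0=A^{-H},\qquad \rho_1=A^{1-H},\qquad \rho_{H-1}=1/A,\qquad \rho_H=1,$$
and $\rho_t$ is nondecreasing in $t$.

The number $p_t$ is also the largest probability that $H$ bits, $t$-wise independent and each of mean $1/A$, all equal one. To pass from strings to bits, mark the zero coordinates. To return, fill the unmarked coordinates with independent uniform nonzero symbols. Peled, Yadin, and Yehudayoff (2011) show that this probability is $\Theta(H^{-\lfloor t/2\rfloor})$ for fixed $A$ and $t$. Therefore $\rho_t=\Theta(H^{\lfloor t/2\rfloor}A^{-H})$.

## Defining Action Value in General

A *probe* is a way of behaving for one episode, together with a real statistic of that episode. The behavior may depend on the history and may make finitely many random choices. The statistic may depend on the trajectory and on those choices. The probe's *reading* in a POMDP is the expectation of its statistic.

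A *value scheme of size $D$* is any set of configurations, which we call *accepted*. A configuration consists of a policy, $D$ probes, and a table of $D$ real numbers. An accepted configuration is a *fixed point* for a POMDP if each table entry equals the reading of the corresponding probe. Acceptance plays the role of greediness, and need not be computable.

A scheme is *sound* for a class of POMDPs if every member of the class has a fixed point. Its *guarantee* is the largest $\rho$ such that $V^\pi\ge\rho V^*$ at every fixed point of every member. Three examples show the scope of the definition.

1. Perkins's probe for $(o,a)$ runs $\pi$ with its action at $o$ replaced by $a$, and reports the part of the return that follows the first visit to $o$. A configuration is accepted if $\pi$ is greedy for its table. This scheme is sound and has size $nA$. Its guarantee is zero: if a clocked POMDP pays only when every action is $1$, the all-zero policy is greedy.

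2. Consider a rule $\theta\leftarrow\theta+\alpha\,\Phi(\theta,\tau)$, where $\theta\in\mathbb R^D$ determines the behavior and the recommended policy. Take the coordinates of $\Phi(\theta,\cdot)$ as the statistics, and zero as the table. The fixed points are the zeros of the expected update.

3. Consider a deterministic procedure that adaptively requests $D$ exact readings and then names a policy. Its possible transcripts form a sound scheme of size $D$.

Our main result is the following.

**Theorem 1** *Fix $A,H\ge2$ and $0\le t<H$. Suppose that $D=D(m)$ satisfies*
$$D\ge\binom Ht(mA)^t+A^H\qquad\text{and}\qquad D=o\big((m/\log m)^{t+1}\big).$$
*Then, for clocked POMDPs, the supremum of the guarantees of sound schemes of size at most $D$ tends to $\rho_t$ as $m\to\infty$.*

The next two sections prove its two halves.

## A POMDP That Defeats Every Definition

Let $\Omega$ be the set of pairs $\omega=(\mathbf o,\mathbf a)$ with $\mathbf o\in O_1\times\dots\times O_H$ and $\mathbf a\in\mathbb Z_A^H$. Put $N=|\Omega|=(mA)^H$. For a policy $x$, write $x(\mathbf o)=(x(o_1),\dots,x(o_H))$.

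Each $r\in[0,1]^\Omega$ defines a clocked POMDP $M_r$. At step $h$ it shows a uniform element of $O_h$, independent of the past. Its hidden state records the history. After the last action it pays $1$ with probability $r(\mathbf o,\mathbf a)$, and it pays nothing else.

The joint distribution of $\omega$ and the agent's random choices does not depend on $r$. So every reading in $M_r$, including the value of any policy, is an affine function of $r$.

If $r$ is constant, actions are irrelevant. The next theorem hides an almost perfect policy in such a POMDP without changing a given table.

**Theorem 2** *Let $0\le t<H$ and $0<\eta<1/2$. Put $q=2+H\ln(mA)$ and $L=m/(4Aq)$, and suppose that*
$$60(D+1)\le\eta^3L^{t+1}.\tag{1}$$
*Let $r_0$ satisfy $|r_0(\omega)-\rho_t|\le\eta\rho_t/2$ for all $\omega$. Take any $D$ affine functions on $\mathbb R^\Omega$ and any policy $\pi$, which may be stochastic or history-dependent. Then there is an $r\in[0,1]^\Omega$ such that:*

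- *the $D$ functions take the same values at $r$ as at $r_0$;*
- *$\pi$ has the same value in $M_r$ as in $M_{r_0}$;*
- *some deterministic reactive policy has value at least $1-2\eta$ in $M_r$.*

We use two published results.

*Reweighting* (Cohen *et al.* 2015, Lemma 1). For any real $N\times d$ matrix $F$ and any $\lambda>0$, there is a diagonal matrix $S$ with diagonal entries in $[0,1]$, at most $d/\lambda$ of them different from $1$, such that the orthogonal projection onto the column space of $SF$ has all diagonal entries at most $\lambda$.

*Hypercontractivity* (O'Donnell 2014, Chapter 10). Let $g$ be a real function of independent uniform variables in $\mathbb Z_A$. If $g$ is a sum of functions that each depend on at most $k$ variables, then $\|g\|_q\le(qA)^{k/2}\|g\|_2$ for $q\ge2$.

**Proof:** Write $\rho=\rho_t$, so that $\rho\le1/2$. We plant a random policy, and then remove the part of the planting that the affine functions can detect.

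*Step 1: the projection.* Let the $D+1$ columns of $F$ be the linear parts of the given functions and of $r\mapsto V^\pi$. Apply the reweighting result with $\lambda=2(D+1)/(\eta N)$, and let $K$ be the projection onto the column space of $SF$.

Call $\omega$ *damped* if $S_{\omega\omega}\ne1$. At most $\eta N/2$ points are damped. Since $K=K^\top=K^2$, each row of $K$ has squared Euclidean norm at most $\lambda$. Also,
$$F^\top S(I-K)=0.\tag{2}$$

*Step 2: the planting.* Let $\nu$ be $t$-wise uniform with $\nu(0)=p_t$. Draw a policy $x$ uniformly at random, and set
$$u_x(\mathbf o,\mathbf a)=\frac{\nu(\mathbf a-x(\mathbf o))}{p_t}-\rho .$$
The entries of $u_x$ lie in $[-\rho,1-\rho]$, and equal $1-\rho$ when $\mathbf a=x(\mathbf o)$.

Let $\chi$ be the standard character of $\mathbb Z_A$. For $\xi\in\mathbb Z_A^H$, let $|\xi|$ count its nonzero coordinates, and put $\hat\nu(\xi)=\sum_z\nu(z)\chi(-\xi\cdot z)$. Then $|\hat\nu|\le1$, $\hat\nu(0)=1$, and $\hat\nu(\xi)=0$ for $1\le|\xi|\le t$. Fourier inversion gives
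$$u_x(\mathbf o,\mathbf a)=\rho\sum_{|\xi|>t}\hat\nu(\xi)\,\chi(\xi\cdot\mathbf a)\,\chi(-\xi\cdot x(\mathbf o)).$$

*Step 3: the detectable part is small.* Fix a row $\kappa$ of $K$, and put $\hat\kappa(\mathbf o,\xi)=\sum_{\mathbf a}\kappa(\mathbf o,\mathbf a)\chi(\xi\cdot\mathbf a)$. Then $\kappa\cdot u_x=\sum_{k=t+1}^Hg_k(x)$, where
$$g_k(x)=\rho\sum_{|\xi|=k}\hat\nu(\xi)\sum_{\mathbf o}\hat\kappa(\mathbf o,\xi)\,\chi(-\xi\cdot x(\mathbf o)).$$
The terms for $\xi$ and $-\xi$ are conjugate, so $g_k$ is real. Each term depends on $k$ entries of $x$.

For a given $\xi$ with $|\xi|=k$, the tuples $\mathbf o$ fall into groups of $m^{H-k}$ that agree on the support of $\xi$. The functions $x\mapsto\chi(-\xi\cdot x(\mathbf o))$ coincide within a group. Because the layers are disjoint, different groups or different $\xi$ give different characters of $\mathbb Z_A^O$, and these are orthonormal. Cauchy–Schwarz within each group, followed by Parseval's identity in $\mathbf a$, yields
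$$\|g_k\|_2^2\le\rho^2m^{H-k}\sum_{\mathbf o,\xi}|\hat\kappa(\mathbf o,\xi)|^2\le\rho^2m^{H-k}A^H\lambda=\rho^2\lambda N m^{-k}.$$

Condition (1) implies $L\ge1$, and $qA/m=1/(4L)$. By hypercontractivity and (1),
$$\|\kappa\cdot u_x\|_q\le\rho\sqrt{\lambda N}\sum_{k>t}(4L)^{-k/2}\le\rho\sqrt{\frac{\lambda N}{L^{t+1}}}\le\frac{\eta\rho}{\sqrt{30}}\le\frac{\eta\rho}{2e}.$$
Markov's inequality gives $\Pr\{|\kappa\cdot u_x|>\eta\rho/2\}\le e^{-q}=e^{-2}/N$. There are $N$ rows, so with probability at least $1-e^{-2}$,
$$\|Ku_x\|_\infty\le\eta\rho/2.\tag{3}$$

For uniform $\mathbf o$ and $x$, the point $(\mathbf o,x(\mathbf o))$ is uniform on $\Omega$. So with probability at least $1/2$, at most a fraction $\eta$ of the $m^H$ points $(\mathbf o,x(\mathbf o))$ are damped. Fix an $x$ that has this property and satisfies (3).

*Step 4: the POMDP.* Define
$$r=r_0+(1-\eta)\,S(I-K)u_x .$$
By (2), the first two conclusions hold. By (3), the entries of $S(I-K)u_x$ lie in $[-\rho-\eta\rho/2,\ 1-\rho+\eta\rho/2]$. Hence, for every $\omega$,
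$$r(\omega)\ge\rho-(1-\eta)\rho-\eta\rho=0,$$
$$r(\omega)\le\rho+(1-\eta)(1-\rho)+\eta\rho=1-\eta+2\eta\rho\le1.$$
At an undamped point $\omega=(\mathbf o,x(\mathbf o))$,
$$r(\omega)\ge\rho+(1-\eta)(1-\rho)-\eta\rho=1-\eta.$$
Thus $V^x\ge(1-\eta)^2\ge1-2\eta$ in $M_r$. □

To obtain the negative half of Theorem 1, take $r_0\equiv\rho_t$. A sound scheme has a fixed point in $M_{r_0}$, and its policy has value $\rho_t$. Apply Theorem 2 to that configuration's probes and policy. It remains a fixed point in $M_r$, so the guarantee is at most $\rho_t/(1-2\eta)$. Under the hypothesis of Theorem 1, condition (1) holds for each fixed $\eta$ once $m$ is large.

In particular, taking $t=H-1$ shows that any fixed guarantee above $1/A$ needs $\Omega((m/\log m)^H)$ entries. Up to logarithms, this is the number of parameters of $M_r$ itself.

The counterexample need not have many states. $M_r$ is a mixture of POMDPs with fixed observation sequences, each with $O(A^H)$ states. By Carathéodory's theorem, a mixture of $D+3$ of them reproduces the $D$ readings, $V^\pi$ and $V^x$. So $O(DA^H)$ states suffice.

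### Stability of the Bad Fixed Points

One might hope that sampling noise would drive a learner away from these fixed points. For MCESP with a constant threshold and small learning rates, it does not.

**Corollary 1** *Suppose that each action value $Q^\pi_{o,a}$ is the reading of a probe determined by $(\pi,o,a)$, with a statistic in $[0,1]$, and that every clocked POMDP has a greedy policy. Assume (1) with $t=1$ and $D=nA$. Then some clocked POMDP has $V^*\ge1-2\eta$ and a greedy policy $\pi$ of value $A^{1-H}$. Start MCESP from $\pi$ and its exact table, with constant threshold $\epsilon>0$ and learning rate $\alpha_i\in[0,1]$ for an entry's $i$-th update. It keeps $\pi$ forever with probability at least $1-nA\epsilon^{-2}\sum_i\alpha_i^2$.*

**Proof:** Theorem 2 supplies the POMDP. We may assume that $\sum_i\alpha_i^2<\infty$. Consider the process in which the policy is held at $\pi$, and let $e_i$ be the error of one entry after $i$ updates. Samples have variance at most $1/4$, so $e_i^2+\frac14\sum_{j>i}\alpha_j^2$ is a nonnegative supermartingale. By the maximal inequality, $|e_i|$ ever exceeds $\epsilon/2$ with probability at most $\epsilon^{-2}\sum_i\alpha_i^2$. MCESP switches only when an estimate beats the current action's by more than $\epsilon$. This requires one of the $nA$ errors to exceed $\epsilon/2$. □

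For smooth update rules, we can preserve the linearized dynamics as well.

**Corollary 2** *Suppose that the update $\Phi(\theta,\tau)$ and the action probabilities are differentiable in $\theta\in\mathbb R^d$. Assume (1) with $D=d+d^2$. Suppose that the expected update vanishes at $\theta$ in some $M_{r_0}$ allowed by Theorem 2. Then it vanishes at $\theta$, with the same Jacobian, in a clocked POMDP where $V^*\ge1-2\eta$ and the recommended policy has value at most $(1+\eta)\rho_t$.*

**Proof:** The expected update in $M_r$ is affine in $r$, with coefficients differentiable in $\theta$. Apply Theorem 2 to its $d$ coordinates and their $d^2$ partial derivatives. □

Thus a linearly stable equilibrium of $M_{r_0}$ stays linearly stable. When $d=O(n)$ and $H\ge3$, this applies with $t=2$ for all large $m$.

## A Definition That Meets the Bound

We now use the dual of the linear program for $p_t$. By symmetrizing the bits, $p_t$ is the largest value of $\Pr\{Z=H\}$ over variables $Z\in\{0,\dots,H\}$ that share their first $t$ moments with $\mathrm{Bin}(H,1/A)$. Linear programming duality gives a polynomial $P$ of degree at most $t$ with
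$$P\ge0\text{ on }\{0,\dots,H\},\qquad P(H)\ge1,\qquad E\,P(\mathrm{Bin}(H,1/A))=p_t.\tag{4}$$
This is equation (2.5) of Peled, Yadin, and Yehudayoff (2011).

Consider any clocked POMDP. For a set $d$ of observation-action pairs from distinct layers, define
$$W(d)=A^H\,E\{R(\tau)\,\mathbf 1[\text{every pair in }d\text{ occurs in }\tau]\},$$
where actions are chosen uniformly at random. This is a joint action value for the pairs in $d$.

Regard each $\omega\in\Omega$ as a set of $H$ pairs. A trajectory consistent with a policy $x$ is $A^H$ times as likely under $x$ as under random actions. Therefore
$$V^x=\sum_{(\mathbf o,\mathbf a)\in\Omega}W(\mathbf o,\mathbf a)\,\mathbf 1[x(\mathbf o)=\mathbf a].\tag{5}$$
Let $z(v)$ count the zero coordinates of $v\in\mathbb Z_A^H$, and define the optimistic value
$$U(x)=\sum_{(\mathbf o,\mathbf a)\in\Omega}W(\mathbf o,\mathbf a)\,P\big(z(\mathbf a-x(\mathbf o))\big).$$

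Write $P(s)=\sum_{j\le t}c_j\binom sj$. Then $U(x)=\sum_dc_{|d|}W(d)$, where $d$ ranges over sets of at most $t$ pairs, from distinct layers, that agree with $x$. When $|d|<t$, we obtain $W(d)$ by summing over all pairs in each of $t-|d|$ further layers. So $U$ is a known linear function of the $\binom Ht(mA)^t$ readings $W(d)$ with $|d|=t$.

For $v\in\mathbb Z_A^H$, let the *shift* $x+v$ be the policy that takes action $x(o)+v_h$ at each $o\in O_h$. Our scheme stores the readings $W(d)$ with $|d|=t$, and the values of the $A^H$ shifts of a base policy $x$. It accepts the policy $x+v$ when, according to the table, $x$ maximizes $U$ and $v$ is a best shift. Figure 1 gives a learning algorithm, which uses a constant comparison threshold as Perkins's MCESP-CE does.

> **Inputs:** order $t$, threshold $\epsilon>0$, and any initial $x$ and $v$.
>
> **Repeat forever:**
> 1. Run one episode with random actions. Update the running average for each $W(d)$ with $|d|=t$, giving an estimate $\hat U$.
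> 2. If $\max\hat U>\hat U(x)+\epsilon$, move $x$ to a maximizer of $\hat U$.
> 3. For each $v'\in\mathbb Z_A^H$, run $x+v'$ once and add its return to a running average $Y(v')$.
> 4. If $\max Y>Y(v)+\epsilon$, move $v$ to a maximizer of $Y$.
>
> Figure 1: Learning with joint action values. The current policy is $x+v$.

**Theorem 3** *For $0\le t\le H$, this scheme has size $\binom Ht(mA)^t+A^H$, is sound for clocked POMDPs, and has guarantee at least $\rho_t$. In every clocked POMDP, with probability one, the current policy in Figure 1 is eventually constant and has value at least $\rho_tV^*-2\epsilon$.*

**Proof:** Choosing first a maximizing $x$ and then a best shift gives a fixed point, so the scheme is sound.

Since $W\ge0$, (4) and (5) give $U(x)\ge V^x$ for every $x$. Hence $\max U\ge V^*$.

Put $\mu(v)=\rho_tP(z(v))$. For uniform $v$, the count $z(v)$ is $\mathrm{Bin}(H,1/A)$. So $\sum_v\mu(v)=\rho_tA^Hp_t=1$, and $\mu$ is a probability distribution. The only shift of $x$ that plays $\mathbf a$ on $\mathbf o$ is $v=\mathbf a-x(\mathbf o)$. By (5),
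$$\max_vV^{x+v}\ge\sum_v\mu(v)V^{x+v}=\sum_{(\mathbf o,\mathbf a)}W(\mathbf o,\mathbf a)\,\mu(\mathbf a-x(\mathbf o))=\rho_tU(x).\tag{6}$$
This proves the guarantee.

In the algorithm, $\hat U\to U$ with probability one. Once all its errors are below $\epsilon/2$, every change of $x$ strictly increases $U$. There are finitely many policies, so $x$ settles, and its final value satisfies $U(x)\ge\max U-\epsilon$.

The samples entering $Y(v')$ are bounded, and their conditional means eventually equal $V^{x+v'}$. The strong law for martingales gives $Y(v')\to V^{x+v'}$. By the same argument as for $x$, the shift settles within $\epsilon$ of the best one. Now (6) gives a final value of at least $\rho_t(V^*-\epsilon)-\epsilon$. □

This completes the proof of Theorem 1. For $t=1$ we can take $P(s)=s/H$, so that $x$ is simply greedy at each observation. For larger $t$, we make no claim that $U$ can be maximized efficiently.

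### When the Time Step Is Hidden

Theorem 2 also limits schemes for general POMDPs, since these include the clocked ones. The shifts in Theorem 3, however, rely on the layers. We replace them with rounding methods from constraint satisfaction. Part (a) below adapts the rounding of Trevisan (1998) and of Serna, Trevisan, and Xhafa (1998). The bias of order $H^{-1/2}$ in part (c) is used in a similar way by Charikar, Makarychev, and Makarychev (2009).

**Theorem 4** *For the class of all POMDPs with at most $H$ actions per episode and returns in $[0,1]$, there are sound schemes with:*

*(a) size $2nA$ and guarantee at least $(1-\eta)A^{1-H}$, for any $0<\eta<1$;*

*(b) size $\binom ntA^t+1$ and guarantee at least $\rho_t/(H+1)$, for any $t\le H$;*

*(c) the same size and guarantee at least $A^{-H}(AH/4)^j/(2e\,(2j)!)$, where $j=\lfloor t/2\rfloor$, provided that $H\ge A$.*

Thus $A^{1-H}$ remains the exact limit for tables of linear size. For fixed $A$ and $t$, part (c) is within a constant factor of $\rho_t$.

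**Proof:** Draw a deterministic policy uniformly and run it once. Pad the set of observations at which it acted to exactly $H$ elements, by a fixed rule. Let $C$ be the restriction of the policy to that set. For each partial policy $c$ on $H$ observations, put $w_c=A^HE\{R\,\mathbf 1[C=c]\}\ge0$.

The random policy agrees with a given $x$ on a given padded set with probability $A^{-H}$. Summing over trajectories therefore gives
$$V^x=\sum_{c\subseteq x}w_c.$$
Any fixed linear combination of the $w_c$ is the reading of a probe.

*(a)* Let $y$ assign a distribution over actions to each observation, and put $\bar y=(1-\eta)y+\eta/A$. Define
$$G(y)=\sum_cw_c\prod_{(o,a)\in c}\bar y_{o,a}^{1/H}.$$
This function is smooth and concave, and $\max G\ge(1-\eta)V^*$. The first table holds its $nA$ partial derivatives at $y$. We require each $y_o$ to be supported on the largest entries for $o$. By concavity, this holds exactly when $y$ maximizes $G$.

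Put $\sigma_{o,a}=\bar y_{o,a}/H+(1-1/H)/A$. The weighted arithmetic-geometric mean inequality gives $\sigma_{o,a}\ge\bar y_{o,a}^{1/H}A^{-(H-1)/H}$. A deterministic policy with entries drawn independently from $\sigma$ thus has expected value at least $A^{1-H}G(y)$.

Order the observations. Entry $(o,a)$ of the second table is the expected value of the policy that agrees with $\pi$ before $o$, takes $a$ at $o$, and is drawn from $\sigma$ after $o$. We require $\pi$ to be greedy for this table. Such a $\pi$ exists, because its actions can be chosen in order. Each greedy choice is at least as good as a draw from $\sigma_o$. Hence
$$V^\pi\ge A^{1-H}G(y)\ge(1-\eta)A^{1-H}V^*.$$

*(b), (c)* Let $P$ be any polynomial of degree at most $t$ that is nonnegative on $\{0,\dots,H\}$ and has $P(H)\ge1$. Put
$$U(x)=\sum_cw_cP(|c\cap x|)\ge V^x.$$
As before, $U$ is determined by the sums $W_d=\sum_{c\supseteq d}w_c$ over partial policies $d$ with $|d|\le t$. Those with $|d|=t$ suffice, because summing them over all extensions of a smaller $d$ gives $\binom{H-|d|}{t-|d|}W_d$.

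Store these readings and $V^\pi$, and accept when $V^\pi\ge\ell\max U$. The guarantee is then at least $\ell$. The scheme is sound if every $x$ has a random perturbation $x'$ with
$$\Pr\{c\subseteq x'\}\ge\ell\,P(|c\cap x|)\quad\text{for all }c,\tag{7}$$
because then $V^*\ge E\,V^{x'}\ge\ell\,U(x)$, and an optimal policy is accepted.

To form $x'$, keep each action of $x$ independently with probability $\beta$, and otherwise choose uniformly among the other actions. With $s=|c\cap x|$,
$$\Pr\{c\subseteq x'\mid\beta\}=\beta^s\Big(\frac{1-\beta}{A-1}\Big)^{H-s}.$$

For (b), draw $\beta$ uniformly from $[0,1]$. The probability becomes $A^{-H}/((H+1)b(s))$, where $b$ is the mass function of $\mathrm{Bin}(H,1/A)$. The polynomial in (4) satisfies $b(s)P(s)\le p_t$. So (7) holds with $\ell=\rho_t/(H+1)$.

For (c), put $s_0=H/A\ge1$ and $\zeta=(s-s_0)/\sqrt{s_0}$. Take $\beta=e^\delta/(A-1+e^\delta)$, where $\delta=\pm s_0^{-1/2}$ has a uniform random sign. Since $e^\delta-1\le\delta+\delta^2$, the conditional probability is
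$$A^{-H}e^{\delta s}\Big(1+\frac{e^\delta-1}A\Big)^{-H}\ge A^{-H}e^{\delta(s-s_0)-1}.$$
Its average is at least $A^{-H}e^{|\zeta|}/(2e)$. Choose $P(s)=((s-s_0)/(H-s_0))^{2j}$. Since $H-s_0\ge H/2$,
$$P(s)\le\Big(\frac{4\zeta^2}{AH}\Big)^j\le(2j)!\,\Big(\frac4{AH}\Big)^je^{|\zeta|}.$$
This gives (7) with the stated constant. □

## Conclusion

Perkins's link between greedy and locally optimal policies cannot be upgraded to a link with near-optimal policies by any sound choice of single-episode action values in a table of comparable size. A different definition can raise the worst-case guarantee from zero to $A^{1-H}$, but asymptotically no further. For clocked POMDPs, a table of order $n^t$ raises it to exactly $\rho_t$, and near-optimality requires almost $n^H$ entries.

Three gaps remain. We have not located the transitions between steps more closely than a polylogarithmic factor. We do not know the exact constants for $t\ge2$ when the time step is hidden. Finally, Corollary 2 uses $d^2$ constraints to preserve stability, and we have no construction showing that this loss is necessary.
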